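# A WEIBULL MIXTURE LAW FOR FAILURES CAUSED BY BOUNDEDLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how success can decay with length when every failure is caused by at most $k$ steps acting together and later steps cannot undo it. For i.i.d. steps, position-free interactions and a Poisson length of mean $s$, we prove that the success probability is exactly $\mathbb E e^{-As^k}$ for a random $A\ge0$, with no condition on tails or on clustering of large interactions. At a fixed length $L$ the error is at most $k/\sqrt L$. For stationary $\beta$-mixing steps with short-range positional effects, the limiting success curves of task mixtures are precisely these Weibull mixtures. With $k=2$, the mixing result covers the first time a sparse-attention decoder of any depth, with clipped relative positions, attends outside its local window. For i.i.d. steps we also obtain the sharp exponent for extrapolating success to longer traces, a factorization of the limit laws of the largest interaction, and a sharp bound on first-error localization from outcome data.

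## 1 INTRODUCTION

An attention head compares each new step with everything already in its context. A long derivation therefore contains more steps that can go wrong, and each of them has more earlier steps to be confused with. This raises a basic question about reliability: *when failures come from interactions between steps, which curves of success against length are possible, and what does the curve reveal about where the failure lies?*

Anonymous (2026) models the first rejected step as the first exceedance of a deviation sequence. If that sequence is stationary and has an extremal index, success decays exponentially in the high-threshold limit. If it is extremally independent, its maximum locates the rejection. A deviation produced by attention need satisfy neither condition. It is a maximum over a growing set of keys, and one attractive key can disturb all later queries. Poisson approximation for maxima over tuples (Silverman & Brown, 1978; Lao & Mayer, 2008) also requires such clusters to be negligible.

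We show that no control of clustering is needed. Suppose that a failure can always be traced to at most $k$ steps. For independent steps arriving at Poisson times, the time of the first rejection is then exactly a Weibull variable of shape $k$ with an independent random scale (Theorem 1). The overlap between potential failures affects only the law of that scale. Every scale law occurs in the limit, so the description is complete (Corollary 4).

In combinatorial terms, the result gives all linear inequalities that hold at every scale between the Poissonized clique densities of $k$-uniform hypergraphs. For $k=2$ it can also be extracted from a theorem of Bollobás (1976). For $k\ge3$, the corresponding question about cliques of fixed size contains Turán's hypergraph problem, and our proof takes a different route.

**Contributions.**

- An exact failure–length law for independent steps of any interaction order, and a classification of limiting success curves for mixing steps (Sections 3.1 and 3.2).
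- A proof that, for independent steps, every nondegenerate limit law of the largest interaction is a mixture of classical extreme-value laws (Section 3.3).
- A reduction of first attention capture in deep sparse-attention decoders to order two (Section 4).
- Sharp bounds, for independent steps, on what the success curve implies about longer traces and about localization (Section 5).

Appendix A contains all proofs.

## 2 MODEL AND TARGET

**Steps and witnesses.** Let $(Y_t)_{t\in\mathbb Z}$ be a stationary sequence of steps in a standard Borel space $\mathcal Y$. Independently of the steps, attach i.i.d. uniform variables $U_I$ to the finite sets $I\subset\mathbb Z$.

**Hypothesis 1 (Interaction order $k$).** There are integers $k,m\ge1$, a tolerance $\tau\in\mathbb R$ and measurable functions $h_1,\dots,h_k$ with values in $[-\infty,\infty)$ such that each $I=\{t_1<\dots<t_r\}$, $1\le r\le k$, has score

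$$h_I=h_r\big(Y_{t_1},\dots,Y_{t_r};\ (t_2-t_1)\wedge m,\dots,(t_r-t_{r-1})\wedge m;\ U_I\big),\tag{1}$$

and the first rejected step is

$$t^*=\min\{t\ge1:D_t>\tau\},\qquad D_t=\max\{h_I:\ I\subseteq\{1,\dots,t\},\ t\in I,\ |I|\le k\}.\tag{2}$$

A set with $h_I>\tau$ is a *witness*. The score functions are arbitrary. They need not be symmetric, and witnesses may overlap in any way. We say that the steps are *independent* if $(Y_t)$ is i.i.d. and $m=1$, so that scores see the order of the steps but not their distances.

**Success curves.** Write

$$S(L)=\mathbb P(t^*>L),\qquad \widetilde S(s)=e^{-s}\sum_{n\ge0}S(n)\frac{s^n}{n!}.\tag{3}$$

Thus $\widetilde S(s)$ is the success probability at a Poisson length of mean $s$. A *benchmark of order $k$* is a mixture of tasks, each satisfying Hypothesis 1 with its own step law and scores. Its curves are the averages of the task curves. Finally, let

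$$\mathcal W_k=\{\,s\mapsto\mathbb Ee^{-As^k},\ s>0\ :\ A\text{ a random variable in }[0,\infty]\,\}.$$

By Bernstein's theorem, $\mathcal W_k$ consists of the functions bounded by one that are completely monotone in $z=s^k$, meaning that $(-d/dz)^j$ of the function is nonnegative for every $j\ge0$.

## 3 THE WEIBULL MIXTURE LAW

### 3.1 INDEPENDENT STEPS

**Theorem 1 (Exact failure–length law).** *Assume Hypothesis 1 with independent steps. There is a random variable $A\in[0,\infty)$, unique in law, such that*

$$\widetilde S(s)=\mathbb Ee^{-As^k}\qquad\text{for all }s\ge0.\tag{4}$$

*Moreover, $|S(L)-\mathbb Ee^{-AL^k}|\le k/\sqrt L$ for every integer $L\ge1$.*

Averaging gives the same statement for benchmarks. Some error at fixed lengths is unavoidable: in the birthday problem $S(L)$ eventually vanishes, while the mixture stays positive.

The proof rests on a closure property. A new step can break a valid trace only together with at most $k-1$ partners. If we single out the first such set of partners in a fixed ordering, the condition left on the other steps is again the absence of witnesses of size at most $k$. Differentiation in $s^k$ can therefore be repeated indefinitely, and it changes the sign each time.

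The class $\mathcal W_k$ contains the exponential law, for which $A$ is positive $1/k$-stable, and the pure Weibull law, for which $A$ is constant. The latter is the steepest member, since Jensen's inequality gives

$$\widetilde S(\lambda s)\ge\widetilde S(s)^{\lambda^k},\qquad\lambda\ge1.\tag{5}$$

With pairwise interactions, for example, a fall from 90% to 10% success requires the mean length to grow by a factor of at least $4.67$.

The law also applies to a fixed context with arbitrary contents and positions, provided its items are included at random. In this form it characterizes the interaction order.

**Corollary 2 (Random subcontexts).** *Let $\mathcal H$ be a family of nonempty subsets of a finite set. Keep item $i$ independently with probability $1-e^{-c_is}$, and let $F_c(s)$ be the probability that no member of $\mathcal H$ is kept entirely. Then $F_c\in\mathcal W_k$ for all rates $c_i\ge0$ if and only if every minimal member of $\mathcal H$ has at most $k$ elements.*

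For instance, the probability that $G(n,1-e^{-s})$ is triangle-free is completely monotone in $s^3$ for every $n$.

### 3.2 DEPENDENT STEPS AND ALL LIMIT CURVES

Let $\beta(g)$ be the total variation distance between the joint law of $(Y_t)_{t\le0}$ and $(Y_t)_{t\ge g}$ and the product of their laws.

**Theorem 3 (Mixing steps).** *Assume Hypothesis 1 and fix integers $m\le g<b$. There is a random variable $A\ge0$ such that, for all $L\ge b$,*

$$\big|S(L)-\mathbb Ee^{-AL^k}\big|\le4k\sqrt{\frac bL}+\frac{kg}{b}+\Big(\frac Lb+1\Big)\beta(g).\tag{6}$$

The bound depends on neither the scores nor the tolerance. Mixing is required of the steps, and not of the deviations $D_t$.

**Corollary 4 (Classification).** *Consider benchmarks of order $k$ with curves $S_n$, and let $L_n\to\infty$. Suppose there are integers $g_n=o(L_n)$ such that, uniformly over the tasks of benchmark $n$, $m\le g_n$ and $\beta(g_n)\to0$. If $S_n(\lfloor sL_n\rfloor)\to f(s)$ for all $s>0$, then $f\in\mathcal W_k$. Conversely, every $f\in\mathcal W_k$ is such a limit, even with independent steps in each task.*

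Consequently, a linear inequality between values of $\widetilde S$ holds at all scales for all independent models of order $k$ exactly when it holds for the curves $e^{-as^k}$, $a\ge0$.

### 3.3 LIMIT LAWS OF THE MAXIMUM

Now fix the scores and let the tolerance vary. The maximum $M_L=\max_{t\le L}D_t$ includes the U-max statistics of Lao & Mayer (2008) as a special case. When $k\ge2$, its limit need not be max-stable. It does always contain a classical factor.

**Theorem 5 (Classical factor).** *Consider a single task with independent steps and fixed scores (1). Suppose $(M_L-b_L)/a_L$ converges in law to a nondegenerate real random variable, where $a_L>0$. Then the limit has the law of one of*

$$\theta\log(A/E),\qquad x_0+(A/E)^\theta,\qquad x_0-(E/A)^\theta,\tag{7}$$

*where $\theta>0$, $x_0\in\mathbb R$, $E$ is standard exponential, and $A\in(0,\infty)$ is independent of $E$.*

These are a randomly shifted Gumbel law and randomly scaled Fréchet and reversed Weibull laws. No regularity of the scores or of the normalizing constants is assumed.

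## 4 ATTENTION AS A BOUNDED INTERACTION

**Deep sparse attention.** Consider a decoder with $d$ layers and any number of heads. A head at position $t$ scores each visible position $u\le t$ by a measurable function of the two input states and of $(t-u)\wedge m$. It reads only its $r\le m$ highest-scoring positions, with ties going to the more recent one. All other operations are position-wise, and there is no further positional encoding. Hard attention is the case $r=1$.

In the *reference run* on a two-sided token sequence, heads see only the offsets $0,\dots,m-1$. In the *extended run*, heads at positions $t\ge1$ also see every position in $[1,t]$. A *capture* occurs at $t$ if some head at $t$ in the extended run reads a position outside its window.

**Proposition 6 (First capture).** *For every such decoder and every stationary token sequence, the time of the first capture satisfies Hypothesis 1 with $k=2$, where $Y_t$ consists of the last $dm$ tokens. In particular, for i.i.d. tokens and any $b>dm$, its survival function is within $8\sqrt{b/L}+2dm/b$ of a fixed member of $\mathcal W_2$ at all $L\ge b$.*

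Depth enters only through the receptive field, and the width, weights and vocabulary do not enter the bound. The statement is informative when captures occur on a scale much longer than $dm$.

**Higher orders.** Take one layer in which each step supplies a query and an intended key, and earlier steps supply distractors. Suppose the softmax is restricted to the intended key and the $r$ strongest distractors, and a step is rejected when the distractors' weight exceeds a tolerance. This rule has order $r+1$. So does a rule that rejects a step only when at least $r$ heads prefer a distractor. If the output key is instead sampled from the full softmax, adding independent Gumbel noise to the scores shows that the order is two.

## 5 WHAT THE SUCCESS CURVE DETERMINES

**Longer traces.** Members of $\mathcal W_k$ are analytic in a sector that depends only on $k$. Short traces therefore constrain long ones, uniformly over models.

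**Proposition 7 (Extrapolation).** *Let $f,g\in\mathcal W_k$ satisfy $|f-g|\le\varepsilon\le1$ on $(0,s_0]$, and let $\lambda>1$. Then*

$$|f(\lambda s_0)-g(\lambda s_0)|\le2\varepsilon^{\omega},\qquad\omega=\frac2\pi\arcsin(\lambda^{-k}).\tag{8}$$

*No larger exponent is valid on $\mathcal W_k$, whatever constant replaces $2$.*

The exponent is the one found by Brown & Grabovsky (2024) for completely monotone functions in $L^2$. Theorem 1 makes it apply to Poissonized success curves with independent steps, and Corollary 4 shows that it is sharp for them. For a doubling of length, $\omega=1/3$ when $k=1$ and $\omega\approx0.16$ when $k=2$.

**Localization.** Let $T$ be the earliest argmax of $D_1,\dots,D_L$, and let $I^*\subseteq\{1,\dots,L\}$ be a set of highest score. Call a step of a failed trace *essential* if deleting it removes all witnesses. With $q=1-S$ and $q(L)>0$, define the discrete log–log slope of the failure curve by

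$$\kappa=L\,\frac{q(L)-q(L-1)}{q(L)}.$$

**Proposition 8 (Localization from outcomes).** *Consider a benchmark of order $k$ with independent steps, and condition on $t^*\le L$.*

*(i) A uniformly chosen element of $I^*$ is essential with probability at least $\kappa/k$. No rule selects an essential step with probability greater than $\kappa$.*

*(ii) We have $\mathbb P(T=t^*\mid t^*\le L)\ge\kappa-k+1$. For $k\ge2$, this bound is asymptotically attained at every $\kappa\in[k-1,k]$.*

A slope close to $k$ thus certifies that the largest deviation marks the first rejection, and the slope can be measured without step labels. For $k\ge2$, an exponential success curve has $\kappa\le1$ and provides no such certificate. The extremal examples in (ii) are built from sinks, which are rare steps that interact strongly with all later ones.

## 6 RELATED WORK

**Extreme values and failure curves.** The failure–length law of Anonymous (2026) uses the stationary theory of Leadbetter et al. (1983). For maxima over tuples, Silverman & Brown (1978) and Lao & Mayer (2008) obtain Poisson limits when overlapping exceedances are negligible. Camarri & Pitman (2000) describe the limits for the general birthday problem, a special model of order two. Errors in transformers have been modeled as compounding over steps (Dziri et al., 2023) or accumulating in attention (Raju & Netrapalli, 2026). Bruno et al. (2026) derive long-context limits of attention weights from extremes of i.i.d. keys.

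**Clique densities.** For $k=2$ and independent steps, $S(n)$ is the density of $K_n$ in a graphon. Bollobás (1976) showed that a linear inequality between clique densities holds for all graphs if it holds for complete graphs. Hence $\widetilde S$ is a mixture of the curves $((1+s/N)e^{-s/N})^N$ and their limit. Since $(1+s)e^{-s}\in\mathcal W_2$, this gives another proof of (4) for pairs. For hypergraphs, the closest result we know is de Caen's (1983) extension of the Moon–Moser inequality. It is a discrete counterpart of one consequence of (4), namely that the hazard divided by $s^{k-1}$ is nonincreasing. Theorem 1 determines the sign of every derivative in $s^k$.

**Monotone formulas.** Corollary 2 concerns monotone DNFs of width $k$, whose total influence is bounded by Boppana (1997) and Amano (2011). Without a width restriction, any distribution can be a limiting threshold profile (Ahlberg & Steif, 2017). In the other direction, monotone events of bounded influence are close to DNFs of bounded width (Liu & Meng, 2026; Filmus & Minzer, 2026), which makes bounded order a natural model of gradual failure. Our proof uses two familiar devices: differentiation by inserting a point (Russo, 1981), which also underlies Proposition 8, and charging a union to its first satisfied term (Karp et al., 1989). The additional ingredient is that the terms so produced stay in the original class and carry completely monotone coefficients.

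## 7 DISCUSSION AND CONCLUSION

Under bounded interaction order and mixing, a benchmark's limiting success curve is a Weibull mixture, and nothing more can be said about it in general. The exponential law is one member of this family. A curve that violates (5) by more than the approximation error refutes the model of order $k$. For independent steps, the same curve also bounds performance at longer lengths and the accuracy of localization.

**Limitations.** Hypothesis 1 excludes failures caused by many small contributions to a dense softmax average, errors repaired by later steps, and positional effects that vary over the whole trace. A capture need not be a logical error. Proposition 8 concerns the deviation in (2), and we do not show that whitened residual increments measure it. We have not estimated the interaction order of any trained model.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. The external results used in the proofs are stated where they are applied.

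## A PROOFS

### A.1 PROOF OF THE EXACT LAW

**A class of product weights.** Let $X_1,X_2,\dots$ be i.i.d. points of $[0,1]\times\mathcal Y$, each consisting of a uniform time stamp and an independent step. Stamps are almost surely distinct, and we consider only finite sets with distinct stamps. Order these sets by size and then lexicographically by their sorted stamps, and denote this order by $\prec$.

Let $\Psi$ be the class of measurable functions $\psi$ from finite sets to $[0,1]$ that equal one on sets of more than $k$ points. The value $\psi(\varnothing)$ may be less than one. For $\psi\in\Psi$, put

$$P_\psi(\xi)=\prod_{I\subseteq\xi}\psi(I),\qquad a_\psi(n)=\mathbb EP_\psi(\{X_1,\dots,X_n\}),\qquad F_\psi(s)=e^{-s}\sum_{n\ge0}a_\psi(n)\frac{s^n}{n!}.$$

For a set of $1\le r\le k$ points, take $\psi$ to be the probability over $U_I$ that the score of their steps, listed in stamp order, is at most $\tau$. Set $\psi(\varnothing)=1$. Sorting by independent stamps leaves the steps i.i.d., so this choice gives $a_\psi=S$ and $F_\psi=\widetilde S$. We prove that $f_\psi(z)=F_\psi(z^{1/k})$ is completely monotone for *every* $\psi\in\Psi$.

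**Closure under insertion.** For numbers $p_j$ we have $1-\prod_jp_j=\sum_j(1-p_j)\prod_{i<j}p_i$. For $x\notin\xi$, apply this to the factors of $P_\psi(\xi\cup x)$ that involve $x$, in the order $\prec$:

$$P_\psi(\xi)-P_\psi(\xi\cup x)=\sum_{\substack{J\subseteq\xi\\|J|\le k-1}}\big(1-\psi(J\cup x)\big)\,P_\psi(\xi)\prod_{\substack{J'\subseteq\xi\\J'\prec J}}\psi(J'\cup x).\tag{9}$$

Larger sets $J$ contribute zero because then $\psi(J\cup x)=1$. Fix $x$ and $J$. For $I$ with stamps different from those of $J\cup x$, define

$$\psi^{x,J}(I)=\big(1-\psi(J\cup x)\big)^{\mathbf 1\{I=\varnothing\}}\prod_{B\subseteq J}\psi(I\cup B)\,\psi(I\cup B\cup x)^{\mathbf 1\{I\cup B\prec J\}},\tag{10}$$

with $0^0=1$, and set $\psi^{x,J}(I)=1$ otherwise. All factors lie in $[0,1]$, and all equal one if $|I|>k$. Hence $\psi^{x,J}\in\Psi$.

Every subset of $\xi$ is uniquely $I\cup B$ with $I\subseteq\xi\setminus J$ and $B\subseteq J$. The term indexed by $J$ in (9) is therefore exactly $P_{\psi^{x,J}}(\xi\setminus J)$.

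Take $\xi=\{X_1,\dots,X_n\}$ and $x=X_{n+1}$. Exchangeability and independence give

$$a_\psi(n)-a_\psi(n+1)=\sum_{r=0}^{(k-1)\wedge n}\binom nr\,\mathbb E_r\,a_{\psi^{x,J}}(n-r),$$

where $\mathbb E_r$ averages over an independent point $x$ and a set $J$ of $r$ independent points. Multiply by $e^{-s}s^n/n!$ and sum over $n$:

$$-F_\psi'(s)=\sum_{r=0}^{k-1}\frac{s^r}{r!}\,\mathbb E_rF_{\psi^{x,J}}(s).$$

In the variable $z=s^k$ this reads

$$-f_\psi'(z)=\frac1k\sum_{r=0}^{k-1}\frac{z^{-(k-1-r)/k}}{r!}\,\mathbb E_rf_{\psi^{x,J}}(z).\tag{11}$$

**Induction on the derivative.** Each $F_\psi$ is entire and satisfies $|F_\psi(s)|\le e^{2|s|}$, uniformly in $\psi$. Cauchy's estimates therefore allow differentiation under $\mathbb E_r$ to any order on $z>0$.

Clearly $f_\psi\ge0$. Suppose $(-1)^jf_\psi^{(j)}\ge0$ for all $j\le n$ and all $\psi\in\Psi$. The powers of $z$ in (11) have nonpositive exponents, so they are completely monotone. By Leibniz's rule, $(-d/dz)^n$ of the right side of (11) is nonnegative. Thus $(-1)^{n+1}f_\psi^{(n+1)}\ge0$, which completes the induction.

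Bernstein's theorem states that a completely monotone function is the Laplace transform of a unique positive measure on $[0,\infty)$ (Schilling et al., 2012, Chapter 1). For the original weight, this measure has mass $f_\psi(0+)=S(0)=1$. This proves (4).

**Fixed lengths.** Let $n\le n'$ with $n'\ge1$. From a trace of length $n'$, keep a uniformly chosen set of $n$ steps. The result has the law of a trace of length $n$. A given witness loses an element with probability at most $k(n'-n)/n'$, so

$$0\le S(n)-S(n')\le k(n'-n)/n'.\tag{12}$$

If $N$ is Poisson with mean $s$, then for every integer $j\ge1$,

$$|\widetilde S(s)-S(j)|\le\frac kj\,\mathbb E|N-j|\le\frac kj\big(\sqrt s+|s-j|\big).\tag{13}$$

Taking $s=j=L$ completes the proof of Theorem 1. □

**Proof of Corollary 2.** Suppose the minimal members have size at most $k$. The case $C=\sum_ic_i=0$ is trivial. Otherwise draw i.i.d. labels with probabilities $c_i/C$, and call a set of at most $k$ draws a witness if its labels form a member of $\mathcal H$. In a Poisson sample of mean $Cs$, the labels appear independently with probabilities $1-e^{-c_is}$. Thus $F_c(s)=\widetilde S(Cs)\in\mathcal W_k$.

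Conversely, suppose a minimal member has size $\ell>k$. Give its items rate one and all other items rate zero. Then $1-F_c(s)=(1-e^{-s})^\ell=o(s^k)$ as $s\downarrow0$. But $(1-\mathbb Ee^{-As^k})/s^k\to\mathbb EA$, so membership in $\mathcal W_k$ would force $A=0$ and $F_c\equiv1$, a contradiction. □

### A.2 DEPENDENT STEPS AND THE CLASSIFICATION

**Proof of Theorem 3.** Divide $\mathbb Z$ into periods of length $b$. In each period, retain the first $b-g$ positions as a block. By the definition of $\beta$ and induction, $j$ consecutive blocks are within total variation $(j-1)\beta(g)$ of $j$ independent copies (Yu, 1994).

Let $\widehat S(j)$ be the probability that $j$ independent blocks contain no witness. Offsets between different blocks exceed $g\ge m$, so their clipped values are all $m$. Group the index sets according to the blocks they meet. Each meets at most $k$ blocks, and the probability that a group contains no witness, given the blocks, depends only on their ordered contents. Hence $\widehat S$ is the success curve of an independent model of order $k$ whose steps are blocks. Let $\widehat A$ be its variable from Theorem 1, and put $A=\widehat A/b^k$.

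Write $s=L/b\ge1$ and $n=\lfloor s\rfloor$. If the first period starts at position one, $[1,L]$ contains $n$ blocks. Therefore

$$S(L)\le\widehat S(n)+(n-1)\beta(g).$$

For the lower bound, shift the periods by an independent uniform residue modulo $b$. On failure, choose a witness in $[1,L]$ without looking at the shift. It lies in retained positions with probability at least $1-kg/b$. The interval $[1,L]$ meets at most $n+2$ periods, so stationarity gives

$$1-S(L)-kg/b\le1-\widehat S(n+2)+(n+1)\beta(g).$$

By (13), both $\widehat S(n)$ and $\widehat S(n+2)$ are within $4k/\sqrt s$ of $\mathbb Ee^{-\widehat As^k}=\mathbb Ee^{-AL^k}$. Combining these bounds proves (6). □

**Proof of Corollary 4.** Let $\delta_n$ be the larger of $g_n/L_n$ and the supremum of $\beta(g_n)$ over tasks. Take $g=g_n$ and $b=\lceil L_n\delta_n^{1/2}\rceil$. For fixed $s>0$, the right side of (6) at $L=\lfloor sL_n\rfloor$ tends to zero uniformly over tasks.

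Average over tasks, and let $A_n$ have the resulting mixing law. Along a subsequence, $L_n^kA_n$ converges in law in the compact space $[0,\infty]$. Since $e^{-az}$ is continuous on $[0,\infty]\times(0,\infty)$, the limit $f$ belongs to $\mathcal W_k$.

For the converse, index tasks by $a$, drawn from the prescribed law of $A$. In task $a$, let each $k$-set independently be a witness with probability $1-\exp(-k!\,a/L_n^k)$. Its success probability at length $\lfloor sL_n\rfloor$ is

$$\exp\Big\{-\frac{k!\,a}{L_n^k}\binom{\lfloor sL_n\rfloor}{k}\Big\}\longrightarrow e^{-as^k}.$$

Dominated convergence finishes the proof. □

### A.3 PROOF OF THE CLASSICAL FACTOR

Let $H$ be the limiting distribution function in Theorem 5.

**Changing the length.** For $\lambda>0$, put $H_{L,\lambda}(x)=\mathbb P(M_{\lfloor\lambda L\rfloor}\le a_Lx+b_L)$. By Theorem 1, (13) and Jensen's inequality, this lies between $H_{L,1}(x)$ and $H_{L,1}(x)^{\lambda^k}$, up to an error that vanishes uniformly in $x$. These laws are therefore tight, and their limits are nondegenerate.

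Choose a subsequence along which they converge to limits $H_\lambda$ for all rational $\lambda$. By (12), they then converge for every $\lambda>0$. Khinchin's convergence-of-types theorem says that nondegenerate limits of the same variables under two affine normalizations differ by an increasing affine map (Leadbetter et al., 1983, Chapter 1). Hence $H_\lambda=H\circ\phi_\lambda$ for increasing affine maps $\phi_\lambda$. Three properties pass to the limit:

$$H_\lambda\text{ lies between }H\text{ and }H^{\lambda^k},\qquad H_{2\lambda}\le H_\lambda^2,\qquad\lambda\mapsto H_\lambda(x)\in\mathcal W_k.\tag{14}$$

The second follows from $S(2n)\le S(n)^2$, which holds because the two halves of a trace are independent. The third follows from Theorem 1 and closure of $\mathcal W_k$ under pointwise limits. We first obtain these properties outside a countable set of $x$, and then everywhere by right continuity.

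**Reduction to translations.** By (14), $H_\lambda$ and $H$ have the same endpoints, so $\phi_\lambda$ fixes each finite endpoint of $H$. Two finite endpoints would give $H_2=H$, contradicting $H_2\le H^2$.

If exactly one endpoint $x_0$ is finite, every $\phi_\lambda$ is a dilation about $x_0$. The inequality $H_2\le H^2$ excludes an atom there. Passing to $\log(x-x_0)$ or $-\log(x_0-x)$ turns these dilations into translations.

If neither endpoint is finite, then $0<H<1$, and $H\circ\phi\le H$ for $\phi=\phi_\lambda$ or its inverse. If $\phi$ had slope greater than one, iteration to the right of its fixed point would force $H=1$ there. If its slope were less than one, iteration to the left would force $H=0$ there. So $\phi_\lambda$ is a translation.

In all cases we obtain a distribution function $H_0$ on $\mathbb R$, with $0<H_0<1$, and a function $B:\mathbb R\to\mathbb R$ with the following properties. For each $x$, the function $H_0(x-B(\log z))$ is completely monotone in $z$, and

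$$H_0\big(x-B(u+k\log2)\big)\le H_0\big(x-B(u)\big)^2.\tag{15}$$

**Regularity of the translations.** Let $G$ be standard normal and put $K(x)=\mathbb EH_0(x+G)$. This function is entire, with $K'>0$ on $\mathbb R$. For $u_0\in\mathbb R$, the function

$$p(u)=K\big(B(u_0)-B(u)\big)$$

is completely monotone in $e^u$ and bounded by one. It thus extends analytically to $|\operatorname{Im}u|<\pi/2$, with $|p|\le1$ and $p(u_0)=K(0)$.

Invert $K$ near zero. It follows that $B-B(u_0)$ is analytic and bounded on a disc about $u_0$, with radius and bound independent of $u_0$. Hence $B$ extends to a horizontal strip on which $B'$ and $B''$ are bounded.

By (15), $p(u_0)-p(u_0+k\log2)\ge c$, where $c=\mathbb E[H_0(G)(1-H_0(G))]>0$. Convexity of $p$ in $e^u$ then gives

$$K'(0)B'(u_0)=-p'(u_0)\ge c/(2^k-1).$$

So on a narrower strip $\operatorname{Re}B'\ge c'>0$, and there $|B(u)-B(v)|\ge c'|u-v|$. Thus $B$ is injective on that strip, maps $\mathbb R$ onto $\mathbb R$, and has an image containing a strip $|\operatorname{Im}y|<\delta$. On the latter, $0<\operatorname{Re}(B^{-1})'\le1/c'$.

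**Extracting the factor.** Choose $0<\theta<\min(\delta/\pi,c')$ and define

$$\varphi(z)=\exp\{B^{-1}(\theta\log z)\},\qquad z\in\mathbb C\setminus(-\infty,0].$$

This function is analytic and positive on $(0,\infty)$, with $\varphi(0+)=0$. For $0<\arg z<\pi$, the imaginary part of its exponent lies in $(0,\pi)$, so $\varphi$ maps the upper half-plane into itself.

Such a function is a Bernstein function, and a completely monotone function composed with a Bernstein function is completely monotone (Schilling et al., 2012, Chapters 6 and 3). Therefore

$$z\longmapsto H_0\big(-B(\log\varphi(z))\big)=H_0(-\theta\log z)$$

is completely monotone. Its limits at zero and infinity are one and zero. Hence $H_0(y)=\mathbb E\exp(-Ae^{-y/\theta})$ with $A\in(0,\infty)$, which is the distribution function of $\theta\log(A/E)$. Undoing the change of variable gives (7). □

### A.4 PROOF OF THE CAPTURE REDUCTION

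All reference states and in-window scores at position $t$ are functions of the last $dm$ tokens, that is, of $Y_t$. For $t-u\ge m$, define $h_{\{u,t\}}$ as the maximum, over layers and heads, of the reference score that $t$ would give to $u$ minus the $r$-th largest in-window reference score at $t$. Give every other set score $-\infty$, and take $\tau=0$. These scores have the form (1) with $k=2$.

Compare the two runs in order of position and, within a position, in order of layer. As long as no far key strictly exceeds its in-window threshold, every head reads the same positions in both runs, so the states agree. At the first position and layer where a far key exceeds the threshold, the inputs still agree, and the extended run has a capture. The first capture is therefore the time $t^*$ in (2).

For i.i.d. tokens, $\beta(dm)=0$. Theorem 3 with $g=dm$ gives the bound in Proposition 6. □

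### A.5 PROOF OF THE EXTRAPOLATION BOUND

**Upper bound.** As a function of $z=(s/s_0)^k$, the difference $f-g$ is analytic and bounded by two on $\operatorname{Re}z>0$. Its modulus is at most $\varepsilon$ on $(0,1]$. In the half-plane slit along $(0,1]$, the harmonic measure of the slit is $\frac2\pi\operatorname{Re}\arcsin(1/z)$, which equals $\omega$ at $z=\lambda^k$.

The two-constants theorem bounds the logarithm of the modulus by the harmonic-measure average of its boundary bounds (Ransford, 1995, Chapter 4). This gives $|f-g|\le\varepsilon^\omega2^{1-\omega}$ at that point.

**Sharpness.** The cosine maps $|\operatorname{Re}v|<\pi/2$ onto the right half-plane and identifies only $v$ with $-v$. Hence

$$\chi_n(z)=e^{-\pi n/2}\cosh\big(n\arccos(1/z)\big)$$

is analytic on $\operatorname{Re}z>0$, with $|\chi_n|\le1$. On $(0,1]$ we have $|\chi_n|\le e^{-\pi n/2}$. For real $z>1$ we have $\chi_n(z)\ge\frac12e^{-n\arcsin(1/z)}$.

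Fix $\delta\in(0,1)$ and put

$$\Phi_n(z)=\frac{z}{(1+z)^3}\,\chi_n\Big(\frac{z+\delta}{1+\delta}\Big).$$

On $\operatorname{Re}z\ge-\delta/2$ this is $O((1+|z|)^{-2})$, uniformly in $n$. Laplace inversion along $\operatorname{Re}z=-\delta/2$ shows that $\Phi_n$ is the transform of a real density on $[0,\infty)$ bounded by a constant times $e^{-\delta a/2}$. Its $L^1$ norm is thus at most some $C\ge1$ independent of $n$, and its integral is $\Phi_n(0)=0$.

Divide its positive and negative parts by $C$, and complete each to a probability measure by adding the same atom at zero. This gives $f_n,g_n\in\mathcal W_k$ with $f_n-g_n=\Phi_n/C$. Their difference is at most $\varepsilon_n=e^{-\pi n/2}$ on $(0,s_0]$. At $\lambda s_0$ it is at least a positive constant times $\varepsilon_n^{\omega_\delta}$, where

$$\omega_\delta=\frac2\pi\arcsin\frac{1+\delta}{\lambda^k+\delta}.$$

Since $\omega_\delta\downarrow\omega$ as $\delta\downarrow0$, no exponent greater than $\omega$ is valid. □

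### A.6 PROOF OF THE LOCALIZATION BOUNDS

Deleting any given step leaves a trace with the law of a trace of length $L-1$. Each step is therefore essential with probability $q(L)-q(L-1)$. If $C$ counts the essential steps, then

$$\mathbb E[C\mid t^*\le L]=\kappa.$$

An essential step belongs to every witness, and $I^*$ is a witness on failure. Thus a uniformly chosen element of $I^*$ is essential with probability $C/|I^*|\ge C/k$. Any rule succeeds with probability at most $\mathbb P(C\ge1\mid t^*\le L)\le\kappa$. This proves (i).

If $C=k$, there is exactly one witness, and $T=t^*$. Since $C\le k-1+\mathbf 1\{C=k\}$, the inequality in (ii) follows.

For sharpness, let $k\ge2$ and mark each step independently with probability $\rho$. A $k$-set whose first $k-1$ steps are marked receives score $\tau+U_I$. Any other $k$-set receives score $\tau+1$ if $U_I<\rho'$, and score $\tau$ otherwise. Smaller sets receive score $-\infty$.

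Let $L\to\infty$ with $L\rho\to0$ and $L^k\rho'\to0$. Choose the rates so that the second kind of witness accounts for a limiting fraction $\pi_0\in[0,1]$ of failures.

- In a failure of the second kind, the witness is unique with probability tending to one. Then $C=k$ and $T=t^*$.
- In a failure of the first kind, with probability tending to one there are exactly $k-1$ marks, followed by a number of steps tending to infinity, and no witness of the second kind. Then $C=k-1$, the rejection immediately follows the last mark, and $T$ is uniform over all steps after that mark.

Hence $\kappa\to k-1+\pi_0$ and $\mathbb P(T=t^*\mid t^*\le L)\to\pi_0$, which attains the bound. □
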